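\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}

\title{Complexity Separation Is Automatic: Black-Box Sliding for Composite Saddle Point Problems and Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study saddle point problems and variational inequalities given by a sum of $m$ terms, each with its own first-order oracle. Complexity separation for such problems has been proved one combination of function classes at a time. We show that it holds for all classes described by inequalities that are affine in inner products and function values. Suppose that the $i$-th term alone can be solved to gap $\varepsilon_i$ over an arbitrary convex set with $N_i$ oracle calls, by a method whose step sizes are fixed or depend continuously on its observations. Then a deterministic fixed-step method solves the sum to any gap above $\sum_i\varepsilon_i$ with the same $N_i$ calls to each oracle. For the distance to the solution, the sum of the errors is replaced by their maximum. The proof uses Kakutani's theorem, and the coefficients are explicit when the given methods have convergence proofs of the usual form. We also obtain an explicit method for any fixed number of nonlinear convex-concave couplings that calls every coupling at its own optimal rate. Already for two couplings, this improves the best known total complexity by a polynomial factor.
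\end{abstract}

\section{Introduction}

The subject of this paper is the composite saddle point problem
\begin{equation}\label{eq:spp}
\min_{x\in X}\max_{y\in Y}\ \sum_{i=1}^m R_i(x,y)
\end{equation}
and, more generally, the variational inequality over a closed convex set $K$:
\begin{equation}\label{eq:vi}
\text{find } z^*\in K \text{ and } g_i^*\in F_i(z^*) \text{ such that } \sum_{i=1}^m\ip{g_i^*}{z-z^*}\ge0\quad\text{for all } z\in K.
\end{equation}
Every term has its own oracle, and the calls are counted separately. Borodich et al.\ \cite{source} asked whether these counts can be separated for $p(x)+R(x,y)-q(y)$, and obtained a partial separation. Complete separation for these three terms is now known for bilinear $R$ \cite{bgk} and for smooth $R$ \cite{pod}. Applications also lead to other sums.

\textbf{Distributed and personalized learning.} One term is a network penalty, whose gradient costs a communication round. The others are local losses and regularizers. They may be smooth or nonsmooth, and they may or may not contain an adversary.

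\textbf{Robust learning with several sources of uncertainty.} Each source contributes a coupling $R_i$. Reweighting the data gives a coupling that is curved in $x$ and linear in $y$, while another source may give the opposite profile. Treating the two as one function discards this structure.

Each such combination has so far required its own sliding algorithm. One cannot simply nest two optimal methods, because an accelerated method loses its rate when it is restarted inside every step of another method. This leads to a general form of the question of \cite{source}:
\begin{center}
\textit{If the $i$-th term can be handled alone with $N_i$ oracle calls,\\ can the sum always be handled with $N_i$ calls to the $i$-th oracle?}
\end{center}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
&Reference&Terms covered&Calls of the coupling $R_i$\\ \hline
Upper&\cite{source}&$p$, $q$, one smooth coupling&grow with the smoothness of $p$ and $q$\\
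&\cite{bgk}&smooth convex and Lipschitz monotone&$1+A_i+B_i+C_i$\\
&\cite{pod}&$p$, $q$, one smooth coupling&$\cK(\sum_jA_j,\sum_jB_j,\sum_jC_j)$\\
&\textbf{This paper}&all classes under Assumptions \ref{as:class}--\ref{as:growth}&$\cK(A_i,B_i,C_i)$\\ \hline
Lower&\cite{pod}&one smooth coupling&$\cK(A_i,B_i,C_i)$\\ \hline
\end{tabular}
\caption{Order of the number of calls needed to halve the distance to the solution, for fixed $m$ and $\mu_x=\mu_y=1$. The numbers $A_i,B_i,C_i$ are the block constants \eqref{eq:block}, and $\cK(A,B,C)=1+\sqrt{A+C}+B+\sqrt B\,(AC)^{1/4}$. To apply \cite{pod} to several couplings, one merges them into one.}
\label{tab}
\end{table}

\subsection{Contributions and related works}

$\bullet$ \textbf{Black-box separation.} The answer is positive, with no overhead in the number of calls (Theorem \ref{th:main}). The optimal error for the sum lies between the maximum and the sum of the optimal errors for the terms (Corollary \ref{cor:risk}). This holds even for classes whose optimal error is unknown.

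$\bullet$ \textbf{Arbitrary step rules.} If the given methods are discontinuous, a randomized version holds for unconstrained sums (Theorem \ref{th:rand}).

$\bullet$ \textbf{Explicit method.} Standard convergence proofs for the terms can be converted into the coefficients of a sliding method by Gaussian elimination (Theorem \ref{th:explicit} and Lemma \ref{lem:lu}).

$\bullet$ \textbf{Several couplings.} For fixed $m$, we attain the lower bound for every term of \eqref{eq:spp} in a single run (Theorem \ref{th:saddle}, Corollary \ref{cor:scsc} and Table \ref{tab}).

Sliding was introduced by Lan \cite{lan}. Section \ref{sec:disc} compares these results with later work and credits the tools that we use.

\subsection{Preliminaries}

\textbf{Notation.} We write $z=(x,y)\in\cZ=\mathcal X\oplus\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces of any dimension. The projection onto $K$ is $\Pi_K$. A \emph{combination} of vectors $(x_j,y_j)$ is a vector $(\sum_ja_jx_j,\sum_jb_jy_j)$. In a \emph{convex} combination, both parts have the same weights. The \emph{data} of a finite list of vectors and numbers consist of the Gram matrix of the $x$-parts, the Gram matrix of the $y$-parts, and the numbers.

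\textbf{Terms.} A \emph{term} is a set of \emph{samples} $(z,g,f)\in\cZ\times\cZ\times\mathbb R$, with at least one sample at every $z$. We write $g\in F(z)$, and $f(z)$ for the scalar in a sample at $z$. A convex-concave function $R$ has $f=R(z)$ and $g\in\partial_xR(z)\times\partial_y(-R)(z)$. For an operator with no associated function we put $f=0$. The $i$-th term belongs to a class $\cC_i$.

\begin{assumption}\label{as:class}
The class $\cC_i$ consists of all terms, on all spaces $\cZ$, whose finite lists of samples satisfy a given family of non-strict inequalities. Each inequality is affine in the data of the list.
\end{assumption}

\begin{assumption}\label{as:growth}
For some $M$, this family contains the inequalities $\|g\|^2\pm f\le M(1+\|z\|^2)$.
\end{assumption}

Assumption \ref{as:class} covers monotonicity, strong monotonicity, cocoercivity, convexity and Lipschitz continuity. Convexity-concavity is the inequality $f'-f\le\ip{g'_x}{x'-x}-\ip{g_y}{y'-y}$ for two samples. H\"older continuity, $\|g-g'\|^2\le L^2\|z-z'\|^{2\nu}$ with $\nu\in[0,1]$, is covered because $t^\nu$ is an infimum of affine functions of $t$. The block conditions
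\begin{equation}\label{eq:block}
\|g_x-g_x'\|\le A\|x-x'\|+B\|y-y'\|,\qquad \|g_y-g_y'\|\le B\|x-x'\|+C\|y-y'\|
\end{equation}
are covered because $(a+b)^2=\inf_{0<s<1}\{a^2/s+b^2/(1-s)\}$ for $a,b\ge0$.

The constant $M$ will not affect any number of calls. For Lipschitz or H\"older operators, normalized by $f(0)=0$, a valid $M$ is obtained from one call at the origin.

\textbf{Methods.} A \emph{method} is a finite list of instructions. Each instruction forms a combination $v$ of the vectors obtained so far (initially $v=0$). It then obtains either a sample of a specified term at $v$, which is a \emph{call}, or the projection $\Pi_K(v)$. The output $\hat z$ is a convex combination of the projections with constant weights.

In general, the coefficients of the combinations are functions of the data obtained so far. The method is \emph{continuous} if these functions are bounded and continuous. It is \emph{fixed-step} if they are constant.

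\textbf{Accuracy.} Fix $\cD>0$. An \emph{instance} consists of terms from $\cC_1,\dots,\cC_m$ on a common space, a closed convex set $K$, a point $z^*\in K$ with $\|z^*\|\le\cD$, and vectors $g_i^*\in F_i(z^*)$. The set $K$ need not be a product. We use either of the following gaps, with the same choice for all terms:
\[
\gap_i(\hat z)=f_i(\hat x,y^*)-f_i(x^*,\hat y)\qquad\text{or}\qquad \gap_i(\hat z)=\ip{g_i^*}{\hat z-z^*}.
\]
A method has \emph{gap accuracy} $\varepsilon$ if $\sum_i\gap_i(\hat z)\le\varepsilon$ on every instance. Here $z^*$ is an arbitrary comparison point. It has \emph{distance accuracy} $\varepsilon$ if $\|\hat z-z^*\|^2\le\varepsilon$ on every instance that satisfies \eqref{eq:vi}. Both bounds must hold for all choices of samples. A method for one class is the case $m=1$.

\section{Separation Algorithm}

We first separate the oracles with the help of the unknown solution. We then remove this help and state the resulting complexities.

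\subsection{Idea}\label{sec:idea}

A \emph{hint procedure} for one term forms combinations and calls the oracle, but never projects. Instead, it asks $n$ times for an outside vector, called a \emph{hint}. A hint $\omega$ is \emph{exact} for $z^*$ if
\begin{equation}\label{eq:hint}
\ip{u}{z^*-\omega}=0\ \text{ for every combination $u$ of the procedure's earlier vectors},\qquad \ip{\omega}{z^*-\omega}\ge0.
\end{equation}
Any method for one term can be turned into a hint procedure. When it needs its $k$-th projection, with argument $v_k$, it asks for a hint $\omega_k$ and continues with
\begin{equation}\label{eq:sim}
\hat v_k=\sum_{j\le k}\theta_{kj}\omega_j,\qquad \theta_{kj}\ge0,\quad\sum_{j\le k}\theta_{kj}=1,
\end{equation}
in place of $\Pi_K(v_k)$.

\begin{lemma}\label{lem:virtual}
Suppose that all hints are exact for $z^*$ and that each weight vector $\theta_k$ minimizes $\|v_k-\hat v_k\|$. Then $\hat v_k=\Pi_{K'}(v_k)$ for every $k$, where $K'=\operatorname{conv}\{z^*,\omega_1,\dots,\omega_n\}$.
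\end{lemma}

The proof is in Appendix \ref{app:aux}. Thus the method performs a valid run on a virtual constraint set, which is known only at the end.

Now let $K=\cZ$ and $\sum_ig_i^*=0$, and let $\cA_i$ be a method for $\cC_i$ with distance accuracy $\varepsilon_i$. Imagine a scheduler who knows $z^*$ and all $g_i^*$. Let $S$ be the space of combinations of all oracle answers received so far, and let $\omega=\Pi_S(z^*)$. The numbers $\ip{g_i^*}{\omega-z^*}$ sum to zero, so for some $i$
\begin{equation}\label{eq:choose}
\ip{g_i^*}{\omega-z^*}\ge0.
\end{equation}
The scheduler executes the next instruction of this $\cA_i$. If it is a projection, the scheduler supplies the hint $\omega$ and uses the weights of Lemma \ref{lem:virtual}. All vectors stay in $S$, so the hints are exact. This is repeated until some $\cA_i$ finishes.

Every hint given to that method satisfies \eqref{eq:choose}. Hence $z^*$ solves the variational inequality for the $i$-th term \emph{alone} over the virtual set of $\cA_i$. By Lemma \ref{lem:virtual}, the output of $\cA_i$ is within $\sqrt{\varepsilon_i}$ of $z^*$, and no method has exceeded its budget.

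To dispense with the scheduler, we make the schedule continuous. Each procedure divides the time interval $[0,1]$ among its hints, and each hint is an average of one common trajectory. This gives Algorithm \ref{alg}. Its parameters can then be chosen by a fixed point argument.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} hint procedures $\cP_1,\dots,\cP_m$, where $\cP_i$ asks for $n_i$ hints.
\State \textbf{Parameters:} lengths $\ell_{i,k}>0$ with $\sum_k\ell_{i,k}=1$, and the coefficients of the combinations $t_\kappa$, $t_\infty$.
\State For each $i$, cut $[0,1]$ into consecutive intervals $I_{i,1},\dots,I_{i,n_i}$ of these lengths.
\State For each \emph{cell} $\kappa=(k_1,\dots,k_m)$, let $\ell_\kappa$ be the length of $\bigcap_iI_{i,k_i}$.
\State Run every $\cP_i$ until it asks for its first hint.
\For{the cells $\kappa$ with $\ell_\kappa>0$, from left to right}
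\State Form a combination $t_\kappa$ of the procedures' vectors so far, and put $w_\kappa=\Pi_K(t_\kappa)$.
\For{each $i$ such that $I_{i,k_i}$ ends with this cell}
\State Give $\cP_i$ the hint $\omega_{i,k_i}=\ell_{i,k_i}^{-1}\sum_{\kappa':\,k_i'=k_i}\ell_{\kappa'}w_{\kappa'}$.
\State Run $\cP_i$ until it asks for another hint or stops.
\EndFor
\EndFor
\State \textbf{Output:} $\bar w=\sum_\kappa\ell_\kappa w_\kappa$, or $w_\infty=\Pi_K(t_\infty)$ for a final combination $t_\infty$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} makes only the calls that the procedures make. Moreover,
\begin{equation}\label{eq:common}
\bar w=\sum_k\ell_{i,k}\,\omega_{i,k}\qquad\text{for every } i.
\end{equation}

\subsection{Complexity}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:class}--\ref{as:growth} hold. For each $i$, let $\cA_i$ be a continuous method for $\cC_i$ with $N_i$ calls and $n_i$ projections.
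\begin{enumerate}
\item[(a)] If $\cA_i$ has gap accuracy $\varepsilon_i$ for each $i$, then for every $\varepsilon>\sum_i\varepsilon_i$ there is a fixed-step method for the sum with gap accuracy $\varepsilon$.
\item[(b)] If $\cA_i$ has distance accuracy $\varepsilon_i$ for each $i$, then for every $\varepsilon>\max_i\varepsilon_i$ there is a fixed-step method for the sum with distance accuracy $\varepsilon$.
\end{enumerate}
In both cases the method is Algorithm \ref{alg}. It makes $N_i$ calls to the $i$-th term and at most $1+\sum_in_i$ projections. Its coefficients depend neither on the instance nor on the dimension.
\end{theorem}

The proof is in Appendix \ref{app:main}. To use part (b) for an operator $\mu z+\sum_iG_i(z)$ with monotone $G_i$, split $\mu=\sum_i\mu_i$ and take $F_i(z)=\mu_iz+G_i(z)$.

Let $\mathcal E_i(N)$ be the infimum of the gap accuracies of continuous methods for $\cC_i$ with $N$ calls. Define $\mathcal E(N_1,\dots,N_m)$ in the same way for the sum.

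\begin{corollary}\label{cor:risk}
If, in addition, each class contains the zero term on every space, then
\[
\max_i\mathcal E_i(N_i)\ \le\ \mathcal E(N_1,\dots,N_m)\ \le\ \sum_i\mathcal E_i(N_i).
\]
\end{corollary}

The right inequality is Theorem \ref{th:main}(a). The left one follows by setting all terms but one to zero. So, up to a factor $m$ in the accuracy, there is no trade-off between the oracles.

Line searches and the selection of a best iterate are discontinuous. The next theorem, proved in Appendix \ref{app:rand}, allows such rules.

\begin{theorem}\label{th:rand}
Let Assumptions \ref{as:class}--\ref{as:growth} hold. Let $\cA_i$ be any method for $\cC_i$ with $N_i$ calls and distance accuracy $\varepsilon_i$, and let $\varepsilon>\max_i\varepsilon_i$. Then there is a probability distribution on finitely many fixed-step methods, each with at most $N_i$ calls to the $i$-th term, such that
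\[
\mathbb E\|\hat z-z^*\|^2\le\varepsilon
\]
on every instance with $K=\cZ$ and $\sum_ig_i^*=0$ whose oracles are fixed maps.
\end{theorem}

\subsection{Explicit coefficients}

Consider a hint procedure with constant coefficients. A \emph{certificate with error $\varepsilon(\cdot)$} consists of a probability vector $\lambda$, numbers $\gamma_k>0$, and fixed combinations $s_k$ of the vectors preceding the $k$-th hint, such that
\begin{equation}\label{eq:cert}
\gap\Big(\sum_k\lambda_k\omega_k\Big)\le\varepsilon(z^*)+\sum_k\ip{s_k-\gamma_k\omega_k}{z^*-\omega_k}
\end{equation}
for every term in the class, every $z^*$, and \emph{arbitrary} hints.

\begin{theorem}\label{th:explicit}
Let each $\cP_i$ have a certificate with error $\varepsilon_i(\cdot)$. Answer every hint with $\lambda_{i,k}=0$ immediately by $\Pi_K(s_{i,k}/\gamma_{i,k})$. For the other hints, run Algorithm \ref{alg} with
\[
\ell_{i,k}=\lambda_{i,k},\qquad t_\kappa=\frac{\sum_is_{i,k_i}/\lambda_{i,k_i}}{\sum_i\gamma_{i,k_i}/\lambda_{i,k_i}}.
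\]
Then $\sum_i\gap_i(\bar w)\le\sum_i\varepsilon_i(z^*)$ for every $z^*\in K$.
\end{theorem}

This theorem does not need Assumptions \ref{as:class}--\ref{as:growth}. Certificates come from convergence proofs that add up projection inequalities with constant weights.

\begin{lemma}\label{lem:lu}
Suppose that a fixed-step method for one term, run with arbitrary vectors $\hat v_k$ in place of its projections $\Pi_K(v_k)$, always satisfies
\begin{equation}\label{eq:proof}
\gap(\hat z)\le\varepsilon(z^*)+\sum_k\Big\langle v_k-\hat v_k,\ \alpha_k(z^*-\hat v_k)+\sum_{j\ne k}\sigma_{kj}(\hat v_j-\hat v_k)\Big\rangle,
\end{equation}
where $\alpha_k,\sigma_{kj}\ge0$ are constants and $\alpha_k+\sum_{j>k}\sigma_{kj}>0$ for every $k$. Then Gaussian elimination yields weights in \eqref{eq:sim} for which the resulting hint procedure has a certificate with error $\varepsilon(\cdot)$.
\end{lemma}

The usual analyses of the projected subgradient, accelerated gradient and extragradient methods have the form \eqref{eq:proof}. Both statements are proved in Appendix \ref{app:explicit}.

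\section{Saddle Point Problems with Several Couplings}

The optimal method for one nonlinear coupling \cite{pod} is stated for unconstrained problems, so it cannot serve as an input to Theorem \ref{th:main}. We construct a certificate for this class directly.

\begin{assumption}\label{as:saddle}
Each $R_i$ is differentiable and convex-concave on $\cZ$. Its operator $(\nabla_xR_i,-\nabla_yR_i)$ satisfies \eqref{eq:block} with constants $A_i,B_i,C_i>0$.
\end{assumption}

A zero constant may be replaced by an arbitrarily small one. Composites $p(x)$ and $q(y)$ and bilinear couplings are therefore included.

\subsection{Convex-concave case}

\begin{theorem}\label{th:saddle}
Let Assumption \ref{as:saddle} hold and let $N_1,\dots,N_m\ge4$. There is an explicit fixed-step method with at most $N_i$ calls of $\nabla R_i$ and at most $\sum_iN_i$ projections whose output $\hat z\in K$ satisfies, for every $z=(x,y)\in K$,
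\[
\sum_i\big(R_i(\hat x,y)-R_i(x,\hat y)\big)\le c_0\|z\|^2\sum_i\left(\frac{A_i+C_i}{N_i^2}+\frac{B_i+\sqrt{B_i}\,(A_iC_i)^{1/4}}{N_i}\right).
\]
Here $c_0$ is an absolute constant.
\end{theorem}

\subsection{Strongly convex-strongly concave case}

After rescaling $x$ by $\sqrt{\mu_x}$ and $y$ by $\sqrt{\mu_y}$, the problem with moduli $\mu_x,\mu_y$ takes the form
\begin{equation}\label{eq:scsc}
\min_{x\in X}\max_{y\in Y}\ \tfrac12\|x\|^2+\sum_{i=1}^mR_i(x,y)-\tfrac12\|y\|^2.
\end{equation}
In terms of the original block constants, $A_i=L^{xx}_i/\mu_x$, $B_i=L_i^{xy}/\sqrt{\mu_x\mu_y}$ and $C_i=L_i^{yy}/\mu_y$.

\begin{corollary}\label{cor:scsc}
Let Assumption \ref{as:saddle} hold, let $X,Y$ be closed and convex, and let $0<\varepsilon\le1/2$. An explicit deterministic method reduces the squared distance to the solution of \eqref{eq:scsc} by the factor $\varepsilon$ with
\[
\mathcal O\left(\Big(1+\sqrt{m(A_i+C_i)}+mB_i+m\sqrt{B_i}\,(A_iC_i)^{1/4}\Big)\log\frac1\varepsilon\right)\quad\text{calls of }\nabla R_i,
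\]
simultaneously for all $i$. For fixed $m$ this is $\mathcal O(\cK(A_i,B_i,C_i)\log\frac1\varepsilon)$.
\end{corollary}

Both results are proved in Appendix \ref{app:saddle}.

\section{Discussion of the Results and Related Works}\label{sec:disc}

\subsection{Lower bounds}

Podlipnova et al.\ \cite[Theorem 2.3(a)]{pod} consider \eqref{eq:scsc} with $m=1$ and no constraints. They show that every deterministic or randomized method needs $\Omega(\cK(A,B,C))$ calls to halve the distance. They also show that the factor $\log\frac1\varepsilon$ is necessary when $\max\{1+A,1+C,B\}\ge4$. Setting the other couplings to zero, we see that for fixed $m$ every count in Corollary \ref{cor:scsc} is optimal in the same sense.

For large $m$, the sum in Corollary \ref{cor:risk} cannot be replaced by the maximum. Deterministic methods need $\Omega(m\sqrt{L\cD^2/\varepsilon})$ calls in total for $m$ convex terms that are each $L/m$-smooth \cite{ws}.

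The requirement that the methods $\cA_i$ handle constraints cannot be dropped. Consider the operators $\mu z+LPz+b$, where $P$ is an orthogonal projector. They are described by the equalities
\[
\ip{G(z_1)-G(z_2)}{L(z_3-z_4)-G(z_3)+G(z_4)}=0,\qquad G(z)=F(z)-\mu z,
\]
so Assumption \ref{as:class} holds. Two calls, at $0$ and at $b$, give the zero of such an operator exactly. However, the Laplacian of a path is twice the sum of two projectors, one for the odd edges and one for the even edges. By the chain argument of \cite{nesterov}, a sum of two such terms requires $\Omega(\sqrt{L/\mu})$ calls.

\subsection{Sliding methods}

Separation was proved for a smooth and a nonsmooth convex term in \cite{lan}, for two smooth convex terms in \cite{ags}, and for a smooth convex term and a Lipschitz monotone operator in \cite{mps}. The recursive method of \cite{bgk} treats $m$ terms of the last two kinds, with a factor $6^m$ in its bound. H\"older-smooth composites with bilinear coupling are treated in \cite{holder}, and partial gradient oracles are separated by a randomized method in \cite{multi}.

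Each of these analyses uses the inequalities of its particular classes. Theorem \ref{th:main} uses only the fact that the given methods are correct. We know of no earlier reduction of this kind.

\subsection{Nonlinear couplings}

For two composites and one coupling without constraints, Corollary \ref{cor:scsc} recovers the upper bounds of \cite{pod}. The new case is that of several couplings. For example, let $R_1$ have constants $(L,\sqrt L,1)$ and let $R_2$ have constants $(1,\sqrt L,L)$. To halve the distance, the method of \cite{bgk} uses $\mathcal O(L)$ calls, and the method of \cite{pod} applied to $R_1+R_2$ uses $\mathcal O(L^{3/4})$. Corollary \ref{cor:scsc} gives the optimal order $\sqrt L$.

Accelerating one player in an outer loop and decoupling the players in an inner loop goes back to \cite{wl}; see also \cite{foam,pod}. In Appendix \ref{app:saddle} we use the accelerated scheme in the form of \cite{tseng}, and the change of variables by which \cite{bgk} expresses acceleration.

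\subsection{Techniques and limitations}

Describing a class by Gram matrices is the basis of performance estimation \cite{dt,thg}. Drori and Taylor \cite{drt} use semidefinite duality to convert an idealized subspace-search method into a fixed-step one. Our removal of the scheduler is in that spirit. The virtual constraint set is a resisting oracle in the sense of \cite{ny}, used here to prove an upper bound.

The results concern Hilbert geometry and exact first-order oracles defined on the whole space. Every term must be solvable on its own, so nonconvex summands of a convex sum are not covered. Theorems \ref{th:main} and \ref{th:rand} prove that the coefficients exist, but give no efficient way to compute them; Theorem \ref{th:explicit} does so when certificates are available. We do not know whether Theorem \ref{th:rand} can be made deterministic.

\appendix
\section{Missing proofs}

\subsection{Auxiliary statements}\label{app:aux}

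Put $e(u)=\|z^*-u\|^2$. For all vectors $u$ and $\omega$,
\begin{equation}\label{eq:three}
\|\omega-u\|^2=e(u)-e(\omega)+2\ip{u-\omega}{z^*-\omega}.
\end{equation}
In particular, an exact hint is at least as close to $z^*$ as any combination of earlier vectors.

\begin{proof}[Proof of Lemma \ref{lem:virtual}]
Let $d=v_k-\hat v_k$. Since $\hat v_k\in K'$, it suffices to check $\ip d{u-\hat v_k}\le0$ for $u\in\{z^*,\omega_1,\dots,\omega_n\}$. For $u=\omega_j$ with $j\le k$, this is the optimality of $\theta_k$.

The vector $d+\theta_{kk}\omega_k$ is a combination of vectors preceding $\omega_k$. By \eqref{eq:hint},
\[
\ip d{z^*-\omega_k}=-\theta_{kk}\ip{\omega_k}{z^*-\omega_k}\le0.
\]
Adding the inequality for $u=\omega_k$ gives the inequality for $u=z^*$. Finally, if $j>k$, then $d$ precedes $\omega_j$, so $\ip d{\omega_j}=\ip d{z^*}$.
\end{proof}

\begin{lemma}\label{lem:closed}
Fix the format of a finite list made of arbitrary vectors and of samples of specified terms. Let the terms range over $\cC_1,\dots,\cC_m$ on a common space, which may also vary. Under Assumptions \ref{as:class}--\ref{as:growth}, the set of data of such lists is convex and closed.
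\end{lemma}

\begin{proof}
\emph{Mixtures.} Take two realizations, on $\cZ'$ and $\cZ''$, and $s\in(0,1)$. Equip $\cZ'\times\cZ''$ with the inner product $s\ip\cdot\cdot'+(1-s)\ip\cdot\cdot''$, and let its blocks be the products of the corresponding blocks. Define the samples of the $i$-th term to be all triples $((z',z''),(g',g''),sf'+(1-s)f'')$ built from samples of the two $i$-th terms. The data of any list are then the $s$-mixture of the data of its two components. Affine inequalities are preserved, so the new terms lie in the same classes. This proves convexity.

\emph{Limits.} Take realizations on spaces $\cZ^\nu$ and an ultrafilter $\mathcal U$ on the index set. Bounded families $(z^\nu)$, modulo those with $\lim_{\mathcal U}\|z^\nu\|=0$, form a Hilbert space with inner product $\lim_{\mathcal U}\ip{z^\nu}{u^\nu}$. This is the ultraproduct \cite{heinrich}, and it inherits the two blocks. Let the samples of the $i$-th term be all triples $([z^\nu],[g^\nu],\lim_{\mathcal U}f^\nu)$ obtained from families of samples with $(z^\nu)$ bounded.

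By Assumption \ref{as:growth} these triples are well defined, and there is one at every point. The data of any list are the $\mathcal U$-limit of the data of its representatives. Non-strict inequalities are preserved, so the new terms lie in the same classes. Applying this to a sequence of lists with convergent data, with a free ultrafilter on $\mathbb N$, proves closedness.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

We use Kakutani's theorem \cite{kakutani}: a set-valued map of a nonempty compact convex subset of $\mathbb R^d$ into itself, with closed graph and nonempty convex values, has a fixed point.

Suppose that no choice of constant parameters in Algorithm \ref{alg} attains accuracy $\varepsilon$. The output is $\bar w$ in case (a) and $w_\infty$ in case (b).

\textbf{Step 1: a compact family of methods.} Turn $\cA_i$ into a hint procedure $\cP_i$ by \eqref{eq:sim}. Fix $\eta\in(0,1)$. We regard the following as free parameters.
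\begin{itemize}
\item The coefficients $h_i$ of the combinations formed by $\cA_i$. They range over a compact box containing all values of its coefficient rules.
\item The weights $\theta_i$ in \eqref{eq:sim}.
\item A probability vector $\lambda_i\in\mathbb R^{n_i}$. It defines the lengths $\ell_{i,k}=(1-\eta)\lambda_{i,k}+\eta/n_i$.
\item Numbers $c_{\kappa,u}\in[-1/\eta,1/\eta]$. They define $t_\kappa=\sum_{u\in U_\kappa}c_{\kappa,u}u$.
\end{itemize}
Here $U_\kappa$ lists the parts $(x,0)$ and $(0,y)$ of all vectors that the procedures $\cP_i$ produce before their $k_i$-th hints. The list $U_\infty$ contains the parts of all their vectors. From now on $\kappa$ ranges over $\infty$ and over all cells, including those of length zero. For the latter, $w_\kappa$ is defined after the run, for the analysis only.

The parameters $\rho=(h,\theta,\lambda,c)$ form a compact convex set $P$. Every $\rho\in P$ gives a fixed-step method with $N_i$ calls to the $i$-th term. It makes at most $1+\sum_in_i$ projections, since at most $\sum_in_i$ cells have positive length. The numbers $\ell_\kappa$ and $\ell_\kappa/\ell_{i,k_i}$ are continuous in $\rho$.

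\textbf{Step 2: the failing runs.} Consider lists consisting of $z^*$, all vectors and samples of the procedures, all $w_\kappa$, the vector $\bar w$, and one sample of each term at each of the points $z^*$, $(\bar w_x,y^*)$ and $(x^*,\bar w_y)$. The sample at $z^*$ specifies $g_i^*$. Let $\mathcal B(\rho)$ be the set of data of such lists that satisfy the following conditions.
\begin{enumerate}
\item[(i)] All linear relations prescribed by the procedures and by Algorithm \ref{alg} hold with parameters $\rho$.
\item[(ii)] We have $\|z^*\|\le\cD$ and $\ip{t_\kappa-w_\kappa}{z^*-w_\kappa}\le0$ for all $\kappa$.
\item[(iii)] In case (a), $\sum_i\gap_i(\bar w)\ge\varepsilon$. In case (b), $\|w_\infty-z^*\|^2\ge\varepsilon$ and $\sum_i\ip{g_i^*}{\bar w-z^*}\ge0$.
\end{enumerate}
The method with parameters $\rho$ fails on some instance. That run satisfies (i)--(iii), because $z^*,\bar w\in K$. Hence $\mathcal B(\rho)$ is nonempty.

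A linear relation says that the squared norm of a combination is zero. So all the conditions are affine in the data, with coefficients continuous in $\rho$. By Lemma \ref{lem:closed}, the map $\mathcal B$ has convex values and a closed graph.

Condition (ii) implies $\|w_\kappa-z^*\|\le\|t_\kappa-z^*\|$. Induction in the order of execution, with Assumption \ref{as:growth}, now bounds all data uniformly in $\rho\in P$. Thus all $\mathcal B(\rho)$ lie in a compact convex set $\mathcal G$ of tuples made of two positive semidefinite matrices and a list of numbers.

\textbf{Step 3: the fixed point.} For $\Gamma\in\mathcal G$, read all inner products from $\Gamma$. Let $\Phi(\Gamma)$ be the set of $\rho\in P$ with the following properties.
\begin{enumerate}
\item[(A)] The coefficients $h_i$ are those that the rules of $\cA_i$ prescribe for these data.
\item[(B)] Each weight vector $\theta_{i,k}$ minimizes $\|v_{i,k}-\sum_{j\le k}\theta_{i,kj}\omega_{i,j}\|^2$ over the simplex.
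\item[(C)] In case (a), $\lambda_{i,j}=\sum_{k\ge j}\beta_{i,k}\theta_{i,kj}$, where $\beta_{i,k}$ are the output weights of $\cA_i$. In case (b), $\lambda_i$ minimizes $\sum_k\lambda_{i,k}\ip{g_i^*}{\omega_{i,k}}$ over the simplex.
\item[(D)] Each vector $c_\kappa$ maximizes $\sum_{u\in U_\kappa}c_{\kappa,u}\ip u{z^*-w_\kappa}$ over its box.
\end{enumerate}
The objectives in (B)--(D) are jointly continuous, and they are convex quadratic or linear in the variable being optimized. The rules in (A) are continuous. So $\Phi$ has nonempty convex values and a closed graph.

By Kakutani's theorem, there are $\rho$ and $\Gamma$ with $\rho\in\Phi(\Gamma)$ and $\Gamma\in\mathcal B(\rho)$. At this point (D) and (ii) give
\begin{equation}\label{eq:key}
\frac1\eta\sum_{u\in U_\kappa}|\ip u{z^*-w_\kappa}|=\ip{t_\kappa}{z^*-w_\kappa}\le\ip{w_\kappa}{z^*-w_\kappa}\le\frac{\cD^2}4.
\end{equation}
In particular, every $w_\kappa$ lies in the ball $\{w:\ip w{z^*-w}\ge0\}$, which has the segment $[0,z^*]$ as a diameter. By convexity, $\bar w$ and all hints lie in this ball too.

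Let $u$ be a part of a vector of $\cP_i$ that precedes $\omega_{i,k}$. Then $u\in U_\kappa$ for every cell with $k_i=k$. Averaging \eqref{eq:key} over these cells gives
\begin{equation}\label{eq:approx}
|\ip u{z^*-\omega_{i,k}}|\le\eta\cD^2/4.
\end{equation}

\textbf{Step 4: the limit.} At the fixed point, all $w_\kappa$ and all hints have norm at most $\cD$. The remaining entries of the list come from these and from $z^*$ by bounded combinations and by samples. Hence $\Gamma$ is bounded independently of $\eta$. Let $\eta\to0$ along a sequence on which $(h,\theta,\lambda,\Gamma)$ converges.

By Lemma \ref{lem:closed}, the limiting data are realized by terms from $\cC_1,\dots,\cC_m$ on a common space. The linear relations inside each $\cP_i$, the bound $\|z^*\|\le\cD$, and the conditions (iii) and (A)--(C) pass to the limit. By \eqref{eq:key} and \eqref{eq:approx}, all hints are now exact, and $w_\infty$ satisfies \eqref{eq:hint} with respect to the vectors of all procedures. Identity \eqref{eq:common} becomes
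\begin{equation}\label{eq:limit}
\bar w=\sum_k\lambda_{i,k}\omega_{i,k}\qquad\text{for every } i.
\end{equation}
By (A), (B) and Lemma \ref{lem:virtual}, the vectors of $\cP_i$ form a valid run of $\cA_i$ on the $i$-th term over the set $K_i=\operatorname{conv}\{z^*,\omega_{i,1},\dots,\omega_{i,n_i}\}$. Let $\hat z_i$ be its output.

\textbf{Step 5: the contradiction.} In case (a), (C) and \eqref{eq:limit} show that $\hat z_i=\bar w$ for every $i$. Since $z^*\in K_i$, we get $\gap_i(\bar w)\le\varepsilon_i$. Summing over $i$ contradicts (iii).

In case (b), by (iii) there is an $i$ with $\ip{g_i^*}{\bar w-z^*}\ge0$. By (C) and \eqref{eq:limit}, this number equals $\min_k\ip{g_i^*}{\omega_{i,k}-z^*}$. So $z^*$ solves the variational inequality for the $i$-th term over $K_i$, and $e(\hat z_i)\le\varepsilon_i$. By \eqref{eq:three}, $e(w_\infty)\le e(\hat z_i)<\varepsilon$, which contradicts (iii). \qed

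\subsection{Proof of Theorem \ref{th:rand}}\label{app:rand}

Suppose that no such distribution exists. Let $H$ be a finite nonempty set of fixed-step methods with the required budgets. Each instance, with its oracle maps, gives a vector of squared errors in $\mathbb R^H$. These vectors form a bounded set by Assumption \ref{as:growth}. The set is convex by the mixture construction of Lemma \ref{lem:closed}. The minimax theorem therefore gives an instance $\mathcal I_H$ on which every method in $H$ has squared error greater than $\varepsilon$.

Take an ultrafilter on the family of sets $H$ that contains $\{H:H\supseteq H_0\}$ for every $H_0$. The ultraproduct of the instances $\mathcal I_H$ is an instance with $\|z^*\|\le\cD$ and $\sum_ig_i^*=0$. Run the scheduler of Section \ref{sec:idea} on it.

At each call, write the query as a combination of the previous answers and record the coefficients. Represent the query by the same combination of the families that represent those answers. Answer it by applying the oracle map of $\mathcal I_H$ in coordinate $H$. This gives a sample of the ultraproduct term.

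As shown in Section \ref{sec:idea}, the run respects the budgets and ends with a combination $\hat z$ of the answers such that $e(\hat z)\le\max_i\varepsilon_i$. The recorded order of calls and the recorded coefficients, including those of $\hat z$, define a fixed-step method $\cA$. Its outputs on the instances $\mathcal I_H$ represent $\hat z$, so its squared errors have an ultrafilter limit less than $\varepsilon$. But they exceed $\varepsilon$ whenever $\cA\in H$. This is a contradiction. \qed

\subsection{Proofs of Theorem \ref{th:explicit} and Lemma \ref{lem:lu}}\label{app:explicit}

\begin{proof}[Proof of Theorem \ref{th:explicit}]
By \eqref{eq:common}, the point on the left of \eqref{eq:cert} is $\bar w$ for every $i$. It remains to show that the inner products on the right have a nonpositive total.

If $\lambda_{i,k}=0$, the corresponding inner product is nonpositive by the projection inequality. For the others, note that $\omega\mapsto\ip{s-\gamma\omega}{z^*-\omega}$ is convex. By Jensen's inequality their total is at most
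\[
\sum_\kappa\ell_\kappa\sum_i\frac{\ip{s_{i,k_i}-\gamma_{i,k_i}w_\kappa}{z^*-w_\kappa}}{\lambda_{i,k_i}}
=\sum_\kappa\ell_\kappa\Big(\sum_i\frac{\gamma_{i,k_i}}{\lambda_{i,k_i}}\Big)\ip{t_\kappa-w_\kappa}{z^*-w_\kappa}\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lu}]
Let $W$ be the $n\times n$ matrix with off-diagonal entries $-\sigma_{kj}$ and row sums $\alpha_k$. The sum in \eqref{eq:proof} equals $\sum_{k,j}W_{kj}\ip{v_k-\hat v_k}{z^*-\hat v_j}$.

We have $W_{nn}\ge\alpha_n>0$. Eliminating the last index gives a matrix of the same form, with
\[
\alpha_k'=\alpha_k+\sigma_{kn}\alpha_n/W_{nn},\qquad \sigma_{kj}'=\sigma_{kj}+\sigma_{kn}\sigma_{nj}/W_{nn}.
\]
It again satisfies $\alpha'_k+\sum_{j>k}\sigma'_{kj}>0$. Continue the elimination, dividing each pivot row by its positive sum. We obtain $W=UQ$, where $U$ is upper triangular with positive diagonal, and $Q$ is lower triangular with unit row sums and nonpositive off-diagonal entries.

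Define $\hat v_k$ from the hint $\omega_k$ by $\sum_{j\le k}Q_{kj}\hat v_j=\omega_k$. By induction, $\hat v_k$ is a fixed convex combination of $\omega_1,\dots,\omega_k$. Hence $\hat z=\sum_k\lambda_k\omega_k$ for a fixed probability vector $\lambda$. The sum in \eqref{eq:proof} becomes
\[
\sum_k\Big\langle\sum_{j\le k}U_{jk}(v_j-\hat v_j),\ z^*-\omega_k\Big\rangle.
\]
The first factor has the form $s_k-\gamma_k\omega_k$, where $\gamma_k=U_{kk}/Q_{kk}>0$ and $s_k$ is a fixed combination of vectors preceding $\omega_k$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:saddle} and Corollary \ref{cor:scsc}}\label{app:saddle}

By Theorem \ref{th:explicit}, it suffices to build a certificate for one function $R$ with constants $A,B,C$. Exchanging the players if necessary, assume $A\ge C$.

\textbf{Notation.} Write $V\preceq V'$ if, for arbitrary hints,
\[
V\le V'+\sum_k\ip{s_k-\gamma_k\omega_k}{z^*-\omega_k},
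\]
with constants $\gamma_k\ge0$ and fixed combinations $s_k$ of vectors preceding $\omega_k$. Write $V\simeq V'$ if this holds in both directions. The relation $\preceq$ is transitive, and it is preserved by sums with constant nonnegative weights. If $u$ is a fixed combination of vectors preceding a hint $\omega$, then
\begin{equation}\label{eq:rules}
\ip u\omega\simeq\ip u{z^*},\qquad \|\omega-u\|^2\preceq e(u)-e(\omega).
\end{equation}
The first relation is immediate and the second is \eqref{eq:three}. The coefficients $s_k,\gamma_k$ of the certificate are obtained by adding up the uses of \eqref{eq:rules} below. Put $S_j=j(j+1)/2$, and fix positive integers $r,n,J$.

\textbf{A stage.} Let $h$ be convex-concave with constants $a,b,c>0$ in \eqref{eq:block}. Let $\omega_0=(x_0,y_0)$ be the most recent hint, or $0$ if there is none. For $j=1,\dots,r$, put
\[
(\xi_j,\zeta_j)=\frac1{S_j}\Big(\sum_{l=1}^{j-1}l\,\omega_l+j\,\omega_{j-1}\Big),
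\]
evaluate $\nabla_xh(\xi_j,y_0)$ and $\nabla_yh(x_0,\zeta_j)$, and ask for a hint $\omega_j=(x_j,y_j)$.

The result of the stage is $(\tilde x,\tilde y)=\sum_{j=1}^rj\,\omega_j/S_r$. After forming it, evaluate $\nabla_xh(\xi_j,\tilde y)$ and $\nabla_yh(\tilde x,\zeta_j)$ for all $j$, and ask for one more hint $\omega_{r+1}$. The stage makes $4r$ calls and uses $r+1$ hints. Put $\Delta=e(\omega_0)-e(\omega_{r+1})$.

\begin{lemma}\label{lem:stage}
We have $0\preceq\Delta$. Let each of $x$ and $y$ be the corresponding part either of $z^*$ or of a fixed convex combination of hints received after the stage. Then
\[
h(\tilde x,y)-h(x,\tilde y)\preceq\Big(\frac{2(a+c)}{r^2}+4b\Big)\Delta.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rules},
\begin{equation}\label{eq:path}
\sum_{j=1}^{r+1}\|\omega_j-\omega_{j-1}\|^2\preceq\Delta,
\end{equation}
which gives $0\preceq\Delta$. Also $e(\omega_j)\preceq e(\omega_l)$ for $l\le j$. Therefore $\|\omega_j-\omega_l\|^2\preceq e(\omega_l)-e(\omega_j)\preceq\Delta$ for $0\le l\le j\le r+1$. By Jensen's inequality,
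\begin{equation}\label{eq:diam}
\|u-u'\|^2\preceq\Delta\quad\text{for fixed convex combinations $u,u'$ of }\omega_0,\dots,\omega_{r+1}.
\end{equation}

Let $\varphi_j$ and $\tilde\varphi_j$ be the linearizations at $\xi_j$ of $h(\cdot,y_0)$ and $h(\cdot,\tilde y)$. Put $\bar x_j=\sum_{l=1}^jl\,x_l/S_j$, so that $\bar x_j-\xi_j=j(x_j-x_{j-1})/S_j$. Smoothness, convexity and $j^2\le2S_j$ give
\[
S_jh(\bar x_j,y_0)\le S_{j-1}h(\bar x_{j-1},y_0)+j\,\varphi_j(x_j)+a\|x_j-x_{j-1}\|^2,
\]
where the first term on the right is absent for $j=1$. The slope of $\varphi_j$ is known before $\omega_j$, so $\varphi_j(x_j)\simeq\varphi_j(x^*)\simeq\varphi_j(x_{r+1})$. Summing over $j$ and using \eqref{eq:path}, we get
\begin{equation}\label{eq:agd}
h(\tilde x,y_0)\preceq\sum_{j=1}^r\frac j{S_r}\varphi_j(x_{r+1})+\frac{2a}{r^2}\Delta.
\end{equation}

The function $\psi=h(\cdot,\tilde y)-h(\cdot,y_0)$ has gradient norm at most $b\|\tilde y-y_0\|$. Its linearization at $\xi_j$ is $\tilde\varphi_j-\varphi_j$. Hence, by \eqref{eq:diam},
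\begin{align*}
\psi(\tilde x)+\varphi_j(x_{r+1})-\tilde\varphi_j(x_{r+1})
&\le b\|\tilde y-y_0\|\big(\|\tilde x-\xi_j\|+\|x_{r+1}-\xi_j\|\big)\\
&\le b\Big(\|\tilde y-y_0\|^2+\tfrac12\|\tilde x-\xi_j\|^2+\tfrac12\|x_{r+1}-\xi_j\|^2\Big)\preceq2b\Delta.
\end{align*}
The slope of $\tilde\varphi_j$ is known before $\omega_{r+1}$, and so before all later hints. Thus
\[
\tilde\varphi_j(x_{r+1})\simeq\tilde\varphi_j(x^*)\simeq\tilde\varphi_j(x)\le h(x,\tilde y).
\]
Adding $\psi(\tilde x)$ to both sides of \eqref{eq:agd} now gives
\[
h(\tilde x,\tilde y)-h(x,\tilde y)\preceq\Big(\frac{2a}{r^2}+2b\Big)\Delta.
\]
The same argument for $-h$ in the second variable gives $h(\tilde x,y)-h(\tilde x,\tilde y)\preceq(2c/r^2+2b)\Delta$. Adding the two relations proves the lemma.
\end{proof}

\textbf{A round.} A round consists of $n$ stages. Put $\tau_k=k/S_k$ and $\hat x_0=0$. Stage $k$ is applied to
\[
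h_k(x,y)=R\big((1-\tau_k)\hat x_{k-1}+\tau_kx,\ y\big),
\]
which has constants $(\tau_k^2A,\tau_kB,C)$. Denote its result by $(\tilde x_k,\tilde y_k)$ and its value of $\Delta$ by $\Delta_k$. Put $\hat x_k=(1-\tau_k)\hat x_{k-1}+\tau_k\tilde x_k$.

Apply Lemma \ref{lem:stage} with $x=x^*$ and $y=\tilde y_{k+1}$, where $\tilde y_{n+1}:=y^*$. This is allowed because, for $k<n$, $\tilde y_{k+1}$ is an average of hints of the next stage. Multiply by $S_k$, and use the convexity of $R(\cdot,\tilde y_k)$, the bound $S_k\tau_k^2\le2$ and $0\preceq\Delta_k$. We obtain
\[
S_kR(\hat x_k,\tilde y_{k+1})-S_{k-1}R(\hat x_{k-1},\tilde y_k)-kR(x^*,\tilde y_k)\preceq\Big(\frac{4A+2S_nC}{r^2}+4nB\Big)\Delta_k.
\]
Sum over $k$ and divide by $S_n\ge n^2/2$. By concavity in $y$, the result of the round, $(\hat x_n,\hat y_n)=\sum_kk(\tilde x_k,\tilde y_k)/S_n$, satisfies
\[
R(\hat x_n,y^*)-R(x^*,\hat y_n)\preceq8\Big(\frac A{n^2r^2}+\frac C{r^2}+\frac Bn\Big)\sum_{k=1}^n\Delta_k.
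\]

\textbf{Proof of Theorem \ref{th:saddle}.} Run $J$ rounds, and let $\hat z$ be the average of their results. It is a fixed convex combination of the hints. The quantities $\Delta$ of all stages telescope to at most $e(0)=\|z^*\|^2$. The duality gap is convex in $\hat z$, so
\[
\gap(\hat z)\preceq\delta\|z^*\|^2,\qquad\delta=\frac8J\Big(\frac A{n^2r^2}+\frac C{r^2}+\frac Bn\Big).
\]
Relation \eqref{eq:path} enters with a positive weight in every stage, so every hint has $\gamma_k>0$. We have obtained a certificate for a procedure with $4Jnr$ calls and fewer hints than calls.

Given $N\ge4$, put $N'=\lfloor N/4\rfloor$ and $H=\sqrt B\,(AC)^{1/4}$, and choose
\[
r=\big\lfloor\min\{N',\max\{1,H/B\}\}\big\rfloor,\qquad n=\big\lfloor\min\{\sqrt{A/C},N'/r\}\big\rfloor,\qquad J=\lfloor N'/(nr)\rfloor.
\]
These are positive integers, and $4Jnr\le N$. Rounding loses at most a factor of $2$, so
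\[
\delta\le\frac{16}{N'}\Big(\frac A{nr}+\frac{Cn}r+Br\Big).
\]
Using $\sqrt{AC}=H^2/B\le A$, we have
\[
\frac A{nr}\le\frac{2\sqrt{AC}}r+\frac{2A}{N'},\qquad \frac{Cn}r\le\frac{\sqrt{AC}}r\le2H+\frac{2A}{N'},\qquad Br\le B+H.
\]
Hence $\delta\le c_0(A/N^2+(B+H)/N)$ for an absolute constant $c_0$. Apply this to each $R_i$ and combine the procedures by Theorem \ref{th:explicit}. The number of projections is at most the total number of hints. \qed

\textbf{Proof of Corollary \ref{cor:scsc}.} Let $K=X\times Y$, and move the current point to the origin. Treat the known quadratic part of \eqref{eq:scsc} as a term $R_0$ with constants $(1,1,1)$; its calls cost nothing. In Theorem \ref{th:saddle}, choose $N_0$ so that its contribution to the coefficient of $\|z\|^2$ is at most $1/8$. Choose each other $N_i$ so that its contribution is at most $1/(8m)$. This is possible with
\[
N_i=\mathcal O\Big(1+\sqrt{m(A_i+C_i)}+mB_i+m\sqrt{B_i}\,(A_iC_i)^{1/4}\Big).
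\]
Let $z^*$ be the solution. Strong convexity-concavity and the optimality of $z^*$ give
\[
\tfrac12\|\hat z-z^*\|^2\le\sum_{i=0}^m\big(R_i(\hat x,y^*)-R_i(x^*,\hat y)\big)\le\tfrac14\|z^*\|^2.
\]
So one run halves the squared distance, and $\lceil\log_2(1/\varepsilon)\rceil$ runs suffice. \qed

\end{document}
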